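# Approximating Realizability With Clauses on Orientation Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAT encodings of problems about planar point sets search over abstract order types, almost none of which are realizable. We ask how many clauses must be added to change this. We allow any clause that uses only orientation variables and holds for every realizable order type on $n$ points. We prove that $2^{\Theta(n\log n)}$ such clauses are necessary and sufficient to make more than a $2^{-n}$ fraction of the remaining abstract order types realizable. The lower bound holds even if all unrealizable configurations on at most $cn$ points are forbidden for free, for a constant $c>0$. We also show that polynomially many such clauses leave $2^{\Omega(n^{3/2}/\sqrt{\log n})}$ abstract order types, and we prove a related lower bound for the search for $2^{\ell-2}$ points with no convex $\ell$-gon.

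## 1 Introduction

A SAT solver looking for a planar point set usually sees only the orientations of its triples. A short list of axioms restricts these orientations to *abstract order types*. There are $2^{\Theta(n^2)}$ abstract order types on $n$ points [11], and only $2^{\Theta(n\log n)}$ of them are *realizable* by actual points [10].

Krapivin, Przybocki, and Heule [12] identify this gap as a central obstacle for SAT-based constructions in discrete geometry, and they develop heuristics to work around it. They choose not to add realizability constraints or unrealizability lemmas to their formulas, noting that excluding even the smallest unrealizable configurations appears to cost $O(n^9)$ clauses. We ask what such clauses could achieve:

1. How many clauses are needed before a noticeable fraction of the remaining abstract order types is realizable?
2. How many abstract order types remain once all unrealizable configurations on at most $k$ points are forbidden?

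The $\exists\mathbb R$-completeness of realizability [15, 16] does not answer these questions. It concerns exact descriptions, whereas a search could tolerate many unrealizable candidates for each realizable one.

Throughout, a *formula* is a CNF formula whose variables are the $\binom n3$ orientations, with no auxiliary variables. It is *sound* if every realizable order type on $n$ points satisfies it. An abstract order type is *$k$-locally realizable* if all of its restrictions to at most $k$ points are realizable. Our main result answers the first question up to the constant in the exponent.

**Theorem 1.** *There is a constant $c>0$ such that, for all large $n$, every sound formula with at most $n^{cn}$ clauses is satisfied by at least $(22n^3)^n$ abstract order types that are $cn$-locally realizable. At most a $2^{-n}$ fraction of these are realizable.*

With $n^{(3+o(1))n}$ clauses, one can define realizability exactly (see Section 2). So even a very weak approximation needs $2^{\Theta(n\log n)}$ clauses, as an exact description does.

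For the second question, we show that far more order types survive when $k$ is small.

**Theorem 2.** *Let $n$ be large.*

*(a) For $4\le k\le n$, every sound formula with at most $2^k$ clauses is satisfied by $2^{\Omega(n^{3/2}/\sqrt k)}$ abstract order types that are $k$-locally realizable. The implied constant is absolute.*

*(b) At least $2^{n^2/12-O(n)}$ abstract order types are $14$-locally realizable.*

By (b), the $O(n^9)$ clauses mentioned above would still leave $2^{\Theta(n^2)}$ abstract order types.

Clauses tailored to a particular problem might be expected to do better. The one benchmark left unsolved by the program of [12] asks for 32 points with no 7-gon, where an *$\ell$-gon* is a set of $\ell$ points in convex position. This is the case $\ell=7$ of the problem in our last theorem.

**Theorem 3.** *There is a constant $C$ such that the following holds for all large $\ell$ and $n=2^{\ell-2}$. Suppose a formula has at most $2^{n/(\log n)^C}$ clauses and is satisfied by every realizable order type on $n$ points with no $\ell$-gon. Then it is satisfied by at least $2^{n\log^2 n}$ abstract order types with no $\ell$-gon. At most a $2^{-n}$ fraction of these are realizable.*

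Section 2 sets up the definitions, and Section 3 introduces the random model behind our constructions. We prove Theorems 1, 2, and 3 in Sections 4, 5, and 6, respectively. Section 7 covers related work, and Section 8 lists open questions.

## 2 Order Types and Sound Clauses

Take $n$ points in $\mathbb R^2$ with distinct $x$-coordinates and no three collinear, labeled from left to right. Their *order type* $\sigma:\binom{[n]}3\to\{-,+\}$ assigns $+$ to the counterclockwise triples $i<j<k$. A function arising in this way is *realizable*. An *abstract order type* is a function $\sigma$ for which
$$\sigma(i,j,k),\ \sigma(i,j,l),\ \sigma(i,k,l),\ \sigma(j,k,l)$$
has at most one sign change whenever $i<j<k<l$. Realizable functions have this property, so every function whose 4-point restrictions are realizable is an abstract order type. We write $\log$ for the binary logarithm.

Let $R(n)$ be the number of realizable order types. We recall the argument of Goodman and Pollack [10], since we need its precise form. By Warren's theorem [17], $m\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(4edm/v)^v$ sign vectors with no zero entry. Apply this to the orientation determinants and the differences of $x$-coordinates, so that $m\le n^3/6$, $d=2$, and $v=2n$. Relabeling gives $n!$ sign vectors for each realizable order type. Hence, for $n\ge4$,
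$$R(n)\le (2n^2)^{2n}/n!\le(11n^3)^n. \tag{1}$$
The last sentences of Theorems 1 and 3 thus follow from the preceding ones.

To define realizability exactly, order the variables and forbid every minimal prefix of an assignment that has no realizable extension. This takes at most $\binom n3R(n)\le n^{(3+o(1))n}$ clauses.

Our lower bounds use families in which many orientations can be flipped independently. A *cube* is the set of all functions $\binom{[n]}3\to\{-,+\}$ that take prescribed values outside a set $F$ of *flexible* triples. A set $T\subseteq F$ is *adjustable* if every assignment of signs to $T$ occurs in some realizable member of the cube.

**Lemma 1.** *Consider a cube and a formula $\Phi$ satisfied by all of its realizable members.*

*(a) If the flexible triples inside every set of at most $k$ points form an adjustable set, where $k\ge4$, then every member is a $k$-locally realizable abstract order type.*

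*(b) If some member falsifies a clause of $\Phi$, then the flexible triples in that clause do not form an adjustable set.*

*(c) If all sets of at most $w$ flexible triples are adjustable and $\Phi$ has at most $2^w$ clauses, then at least half of the members satisfy $\Phi$.*

*Proof.* If $U$ is a set of triples and $U\cap F$ is adjustable, then every member agrees on $U$ with a realizable member. This gives (a) and (b). In (c), a clause falsified by some member therefore contains more than $w$ flexible triples. At most a $2^{-w-1}$ fraction of the members falsify it. ∎

## 3 Zero-Sum Triples

Split $[n]$ into three consecutive intervals $V_1,V_2,V_3$, called *columns*, each of size at least $n/5$. A triple is *transversal* if it meets every column. For $u\in\mathbb R^n$ and a triple $t$, write $u(t)=\sum_{i\in t}u_i$. A set of triples is *independent* if its incidence vectors $\mathbf 1_t\in\mathbb R^n$ are linearly independent.

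For a vector $y\in\mathbb Z^n$ that is injective on each column, let
$$F(y)=\{t \text{ transversal}: y(t)=0\}.$$
By injectivity, two triples of $F(y)$ share at most one point.

Given an odd integer $N=2L+1\ge2n$, a *random $y$* is a uniformly random vector in $\{-L,\dots,L\}^n$ that is injective on each column. There are at least $(N/2)^n$ such vectors. We will use the fact that the sum of two independent uniform elements of $\{-L,\dots,L\}$ takes each value in that range with probability at least $1/(2N)$.

**Lemma 2.** *Let $y$ be random.*

*(a) Any $r$ independent transversal triples all lie in $F(y)$ with probability at most $(2/N)^r$.*

*(b) If $N=O(n^2)$, then $|F(y)|\ge n^3/(500N)$ with probability $1-o(1)$.*

*Proof.* (a) Choose $r$ coordinates on which the incidence vectors remain independent, and condition on all other coordinates. The equations have at most one solution. Revealed one at a time, each chosen coordinate is uniform on at least $N-n\ge N/2$ values.

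(b) Each transversal triple lies in $F(y)$ with the same probability $p\ge1/(2N)$, so $\mathbb E|F(y)|\ge n^3/(250N)$. Two triples sharing two points cannot both lie in $F(y)$. Each of the $O(n^5)$ pairs sharing one point does so with probability $O(p^2)$, by (a). Each disjoint pair does so with probability at most $p^2(N/(N-1))^3$. Thus the variance divided by the squared mean is $O(N/n^3+1/n)$, and Chebyshev's inequality applies. ∎

## 4 The Three-Column Construction

In this section, $D$ is a parameter with $1\le D\le\log^4n$, and $N$ is the least odd integer that is at least $n^2/D$. For large $n$ we have $2n\le N\le 2n^2/D$. By Lemma 2, $|F(y)|\ge Dn/1000$ with probability $1-o(1)$.

We will construct about $n^{3n}$ cubes, which matches (1) up to an exponential factor. The $2^{Dn/1000}$ members of each cube will make up for that factor. We also show that a sound formula with few clauses leaves almost all of these cubes intact.

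### 4.1 Building the Cubes

For $u\in\mathbb R^n$, define the *heights* $h_i(u)=u_i$ for $i\in V_1\cup V_3$ and $h_i(u)=-u_i/2$ for $i\in V_2$. A vector $\xi\in\mathbb R^n$ is *admissible* for $y$ if, within each column, it is increasing and no three of the points $(\xi_i,h_i(y))$ are collinear. For $\alpha\in\mathbb R^n$ and small $\varepsilon>0$, consider the points
$$p_i=\bigl(j+\varepsilon^2\xi_i,\ h_i(y+\varepsilon\alpha)\bigr)\qquad(i\in V_j). \tag{2}$$
They are sorted from left to right. As $\varepsilon\to0$, their orientation determinants behave as follows.

- For a transversal triple $t$, the determinant is $y(t)+\varepsilon\alpha(t)+O(\varepsilon^2)$.
- For a triple meeting exactly two columns, it tends to a nonzero limit that depends only on $y$.
- For a triple inside a column, it is $\varepsilon^2(\delta+O(\varepsilon))$, where $\delta\ne0$ is the determinant of the corresponding points $(\xi_i,h_i(y))$.

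So for small $\varepsilon$, the orientations outside $F(y)$ do not depend on $\alpha$. They define a cube $\mathcal Q(y,\xi)$ with flexible set $F(y)$.

**Lemma 3.** *Every independent set $T\subseteq F(y)$ is adjustable in $\mathcal Q(y,\xi)$, using point sets of the form (2).*

*Proof.* By independence, the vectors $\alpha$ for which $\alpha(t)$ has a prescribed sign for each $t\in T$ form a nonempty open set. Choose one with $\alpha(t)\ne0$ for all $t\in F(y)$, and take $\varepsilon$ small. ∎

Put $w=\lfloor n/(260D)^{10}\rfloor$. Call $y$ *sparse* if every set of at most $w$ triples of $F(y)$ is independent.

**Lemma 4.** *A random $y$ is sparse with probability $1-o(1)$.*

*Proof.* Consider a minimal dependent set of $s$ triples of $F(y)$. Every point it covers lies in at least two of its triples, so it is contained in a set of $v=\lfloor3s/2\rfloor$ points. Each of its triples meets three distinct others, so $s\ge4$. If $s=4$, then any two of the triples meet in a point lying in no third one. The four nonzero coefficients of the dependency would then be pairwise opposite, which is impossible. Hence $s\ge5$.

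Any $s-1$ of the triples are independent. By Lemma 2(a), for $5\le s\le w$ such a set exists with probability at most
$$\binom nv\binom{v^3}{s-1}\Bigl(\frac2N\Bigr)^{s-1}\le\Bigl(\frac{3n}s\Bigr)^{3s/2}\Bigl(\frac{25Ds^2}{n^2}\Bigr)^{s-1}\le\Bigl(130D\,(s/n)^{1/10}\Bigr)^s,$$
where we used $s/2-2\ge s/10$. The last expression is at most $2^{-s}$, and it tends to $0$ for each fixed $s$. Its sum over $s$ therefore tends to $0$. ∎

A minimal dependent set of triples on at most $w-1$ points has at most $w$ members. By Lemmas 1(a) and 3, if $y$ is sparse, then every member of $\mathcal Q(y,\xi)$ is $(w-1)$-locally realizable.

### 4.2 Each Clause Affects Few Cubes

Say that a clause *touches* $y$ if it is falsified by a member of $\mathcal Q(y,\xi)$ for some admissible $\xi$. The next lemma applies to clauses of any length. Its proof is a lattice version of the nearest-point argument behind Steiner's formula in convex geometry.

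**Lemma 5.** *A sound clause touches at most $28^nN^{n-w}$ sparse vectors $y$.*

*Proof.* We may assume that the clause is falsified exactly when $\sigma(t)=\rho(t)$ for all $t$ in some set $U$, where $\rho(t)=\pm1$. Consider the closed convex cone
$$K=\{u\in\mathbb R^n:\rho(t)u(t)\ge0\text{ for all transversal }t\in U\}.$$
Suppose the clause touches a sparse $y$. Then $y\in K$. By Lemmas 1(b) and 3, the set $U\cap F(y)$ is dependent, so it has more than $w$ members. For each such $y$, fix $w$ of them, $t_1,\dots,t_w$. These are independent because $y$ is sparse.

For $s\in\{0,\dots,N-1\}^w$, put
$$z=y-\sum_{j=1}^w s_j\,\rho(t_j)\,\mathbf 1_{t_j}.$$
Since $y(t_j)=0$, every $u\in K$ satisfies
$$\langle z-y,\,u-y\rangle=-\sum_j s_j\,\rho(t_j)\,u(t_j)\le0.$$
Thus $y$ is the unique point of $K$ nearest to $z$. So $z$ determines $y$, and then it determines $s$ by independence.

Each $z$ is an integer vector with $\|z\|_1\le nL+3wN\le4nN$. There are at most $2^n\binom{4nN+n}{n}\le(28N)^n$ such vectors, and each $y$ accounts for $N^w$ of them. ∎

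### 4.3 Counting Distinct Order Types

For the rest of this section, the column sizes differ by at most one. A *pattern* is an assignment $\tau$ of signs to the transversal triples. It is *compatible* with $y$ if $\tau(t)y(t)\ge0$ for all transversal $t$. Exactly $2^{|F(y)|}$ patterns are compatible with $y$, and each extends to one member of $\mathcal Q(y,\xi)$.

We first show that a pattern nearly determines $y$. It is important that the constants in the next two lemmas do not depend on $D$.

**Lemma 6.** *There are an absolute constant $C_1$ and a set $\mathcal Y$, containing a random $y$ with probability at least $0.9$, such that every pattern is compatible with at most $C_1^n$ vectors in $\mathcal Y$.*

*Proof.* List the points by cycling through the columns, starting with the larger ones. A *critical value* for a point $i$ is a number $-(y_b+y_c)$, where $b$ and $c$ are listed before $i$ and $\{i,b,c\}$ is transversal. Let $d_i\le N$ be the least positive integer such that $y_i-d_i$ is critical or equals $-L-1$.

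Suppose $i$ has at least $j\ge1$ predecessors in each other column. We claim that
$$\Pr[d_i>s]\le\frac{2N}{sj^2}+\frac4j\qquad(s\ge1). \tag{3}$$
Condition on $y_i$. We may assume $y_i-s\ge-L$. The first $j$ values in each other column form a uniform $j$-subset of $\{-L,\dots,L\}$, which can be coupled to contain $j$ independent uniform samples. Let $X$ count the pairs of samples, one from each of these columns, whose negated sum lies in $[y_i-s,y_i-1]$. Each pair is counted with probability $p\ge s/(2N)$. Given one of its samples, it is counted with probability at most $s/N\le2p$. Hence $\mathbb EX=j^2p$ and $\operatorname{Var}X\le j^2p+4j^3p^2$. Since $d_i>s$ forces $X=0$, Chebyshev's inequality gives (3).

As $N\le2n^2$, it follows that
$$\mathbb E\ln(1+d_i)\le1+\sum_{s=1}^N\frac{\Pr[d_i>s]}s=O\Bigl(1+\ln\frac nj+\frac{\ln n}j\Bigr).$$
For the $r$-th point of the list we can take $j=\lfloor(r-1)/3\rfloor$, and the first three points contribute $O(\ln n)$. So $\mathbb E\sum_i\ln(1+d_i)=O(n)$. By Markov's inequality, there is an absolute constant $B$ such that $\prod_i(1+d_i)\le B^n$ with probability at least $0.9$. Let $\mathcal Y$ be this event.

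Now fix $\tau$ and a compatible $y\in\mathcal Y$. Let $z_i$ be the maximum of $-L-1$ and the critical values $-(y_b+y_c)$ with $\tau(\{i,b,c\})=+$. Compatibility gives $y_i-d_i\le z_i\le y_i$. The number $z_i$ depends only on $\tau$ and the earlier entries of $y$, so the integers $g_i=y_i-z_i\ge0$ determine $y$. They satisfy $\prod_i(1+g_i)\le B^n$, and the number of such sequences is at most
$$B^{2n}\Bigl(\sum_{g\ge0}(1+g)^{-2}\Bigr)^n\le(2B^2)^n.\qquad∎$$

**Lemma 7.** *There is an absolute constant $C_2$ such that, with probability at least $0.9$, the admissible vectors for a random $y$ orient the triples inside the columns in at least $(n/C_2)^n$ different ways.*

*Proof.* Let $h_1,\dots,h_m$ be the heights in one column, in order of their labels. Let $r_i$ be the rank of $h_i$ among $h_1,\dots,h_i$, and put $q_i=\min(r_i,\,i+1-r_i)$.

Suppose $\xi_1<\dots<\xi_i$ have been chosen. For at least $q_i-1$ indices $j<i$, the height $h_i$ lies strictly between $h_j$ and $h_{i+1}$. The corresponding lines through $(\xi_j,h_j)$ and $(\xi_i,h_i)$ cross the ray $\{(x,h_{i+1}):x>\xi_i\}$ in distinct points. They cut it into at least $q_i$ intervals. Generic choices of $\xi_{i+1}$ in different intervals give different orientations. The column therefore has at least $\prod_{i<m}q_i$ order types.

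Since $r_i$ is uniform on $[i]$, we have $\mathbb E\ln(i/q_i)\le\frac2i\ln(i^i/i!)\le2$. With probability at least $0.9$, these logarithms sum to at most $20n$ over the three columns. In that case there are at least $e^{-20n}\prod_{j=1}^3(|V_j|-1)!\ge(n/C_2)^n$ possibilities. ∎

### 4.4 Proof of Theorem 1

Fix a constant $D$ with $2^{D/1000}\ge46\,C_1C_2D$, and put $c=(260D)^{-10}/3$. Then $w\ge2cn$ for large $n$.

Let $\Phi$ be sound with at most $n^{cn}$ clauses. By Lemma 5 and $N\ge n$, its clauses touch at most $28^nn^{-cn}N^n=o((N/2)^n)$ sparse vectors. By Lemmas 2, 4, 6, and 7, at least $\frac12(N/2)^n$ vectors $y$ therefore have all of the following properties:

- $y$ is sparse, and no clause of $\Phi$ touches it;
- $|F(y)|\ge Dn/1000$;
- $y\in\mathcal Y$, and the conclusion of Lemma 7 holds for $y$.

At least $\frac12(N/2)^n2^{Dn/1000}C_1^{-n}$ distinct patterns are compatible with these vectors. For each pattern, choose one such $y$ and vary $\xi$. This extends the pattern in at least $(n/C_2)^n$ ways to members of cubes $\mathcal Q(y,\xi)$. All of these members satisfy $\Phi$ and are $cn$-locally realizable. Since $N\ge n^2/D$, their number is at least
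$$\frac12\Bigl(\frac{2^{D/1000}\,n^3}{2C_1C_2D}\Bigr)^n\ge\frac12(23n^3)^n\ge(22n^3)^n.\qquad∎$$

## 5 Points on a Cubic

In Section 4, we adjusted orientations by moving points vertically. For small $k$, we do better by using both coordinates.

Let $y$ be injective on each column, and let $M>3\max_i|y_i|$. Set $x_i=y_i-3M$ on $V_1$, $x_i=y_i+M$ on $V_2$, and $x_i=y_i+2M$ on $V_3$. Relabel within the columns so that $x_1<\dots<x_n$. Three of the points $(x_i,x_i^3)$ are collinear exactly when their $x$-coordinates sum to zero. By the choice of shifts, the collinear triples are exactly those of $F(y)$. The orientations of the other triples define a cube with flexible set $F(y)$.

A *core* is a nonempty subset of $F(y)$ in which every covered point lies in at least three triples. A core has at least as many triples as points.

**Lemma 8.** *In this cube, every set $T\subseteq F(y)$ that contains no core is adjustable.*

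*Proof.* We claim that the gradients of the orientation determinants of the triples in $T$ are linearly independent. Otherwise, since the support of a dependency is not a core, some point lies in exactly one or two of its triples. At that point, the gradients of these triples are nonzero normals to distinct lines, so they cannot cancel.

We can therefore move the points slightly so that the determinants in $T$ take any prescribed signs. A further small perturbation removes the remaining collinearities. Neither step changes the left-to-right order or the orientations outside $F(y)$. ∎

**Lemma 9.** *A core covering $v$ points has $v\ge15$ and contains at least $2v/3$ independent triples.*

*Proof.* Among the covered points, let $a\in V_1$ minimize $y_a$ and let $b\in V_2$ maximize $y_b$. The triples through $a$ cover at least three points of $V_3$ with values at least $-y_a-y_b$. Those through $b$ cover at least three with values at most $-y_a-y_b$. So at least five points of $V_3$ are covered. The same holds for the other columns, which gives $v\ge15$.

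Let $B$ be the point–triple incidence matrix of the core, and let $\Delta$ be the diagonal matrix of the degrees $d_i\ge3$. The matrix $\Delta^{-1/2}BB^{\mathsf T}\Delta^{-1/2}$ is positive semidefinite. It is similar to the nonnegative matrix $\Delta^{-1}BB^{\mathsf T}$, whose row sums are $3$. Hence
$$A=\Delta^{-1/2}BB^{\mathsf T}\Delta^{-1/2}-I$$
has its eigenvalues in $[-1,2]$, and $-1$ has multiplicity $v-\operatorname{rank}B$. We have $A_{ij}=(d_id_j)^{-1/2}$ if $i\ne j$ share a triple, and $A_{ij}=0$ otherwise.

The polynomial $(2-\mu)(1-3\mu)^2=2-13\mu+24\mu^2-9\mu^3$ is nonnegative on $[-1,2]$ and equals $48$ at $-1$. Summing it over the eigenvalues gives
$$48(v-\operatorname{rank}B)\le2v+24\operatorname{tr}A^2-9\operatorname{tr}A^3 .$$
For each triple, let $e_1,e_2,e_3$ be the elementary symmetric functions of the reciprocals of its three degrees. Summing over the triples, we have
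$$v=\sum e_1,\qquad \operatorname{tr}A^2=2\sum e_2,\qquad \operatorname{tr}A^3\ge6\sum e_3 .$$
Finally, $48e_2-54e_3\le14e_1$ on $[0,\frac13]^3$. Both sides are affine in each variable, so it suffices to check the corners, where the inequality reads $0\le0$, $0\le\frac{14}3$, $\frac{16}3\le\frac{28}3$, or $14\le14$. Thus $48(v-\operatorname{rank}B)\le16v$. ∎

*Proof of Theorem 2.* (a) Let $N$ be the least odd integer that is at least $400n^{3/2}k^{1/2}$, and let $y$ be random. For $v\le k$, put $r=\lceil2v/3\rceil$, and note that $9v^2\le N$. By Lemmas 2(a) and 9, a core on $v$ points exists with probability at most
$$\binom nv\binom{v^3}r\Bigl(\frac2N\Bigr)^r\le\Bigl(\frac{3n}v\Bigr)^v\Bigl(\frac{9v^2}N\Bigr)^{2v/3}=\Bigl(\frac{2187\,n^3v}{N^2}\Bigr)^{v/3}\le4^{-v}.$$
These probabilities sum to at most $1/3$. By Lemma 2(b), some $y$ has $|F(y)|=\Omega(n^{3/2}/\sqrt k)$ and no core on at most $k$ points. It then has no core with at most $k$ triples either. Now apply Lemma 8 and Lemma 1(a), (c).

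(b) Take columns of nearly equal size, and let $y$ take all values in $\{-L,\dots,L\}$ on each column, where $L=n/6-O(1)$. Then $|F(y)|\ge3L^2+3L+1=n^2/12-O(n)$. By Lemma 9, no set of 14 points contains a core. Apply Lemma 8 and Lemma 1(a). ∎

## 6 Application to $2^{\ell-2}$ Points With No $\ell$-Gon

We prove Theorem 3 by placing the three columns inside an Erdős–Szekeres configuration without losing any points.

A *cup* or *cap* is a left-to-right sequence of points whose consecutive slopes increase or decrease, respectively. A set in general position has *type $(a,b)$* if its cups have at most $a$ points and its caps have at most $b$ points. Put $f(a,b)=\binom{a+b-2}{a-1}$. We recall two constructions of Erdős and Szekeres [5, 6].

First, for any $u_1<\dots<u_{f(a,b)}$, there are $v_1<\dots<v_{f(a,b)}$ such that the points $(u_i,v_i)$ have type $(a,b)$. To see this, recursively build a set of type $(a-1,b)$ on the left and one of type $(a,b-1)$ on the right. Then raise the right set until all slopes between the sets exceed all slopes within them. The rotation $(u,v)\mapsto(v,-u)$ preserves the order and the orientations of these points. So any decreasing sequence of $f(a,b)$ heights is attained, from left to right, by a set of type $(a,b)$.

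Second, let $Q_i$ be any set of type $(i+1,\ell-1-i)$ with $\binom{\ell-2}i$ points, for $0\le i\le\ell-2$. Place a sufficiently small and flat copy of $Q_i$ near $(i,i^2)$. A convex polygon inside one block has at most $\ell-2$ vertices. A convex polygon whose first and last blocks are $Q_i$ and $Q_j$, with $i<j$, uses a cup of $Q_i$, a cap of $Q_j$, and at most one point of each block between them. The union therefore has $2^{\ell-2}$ points and no $\ell$-gon. The orientation of a triple that is not inside one block depends only on its labels.

*Proof of Theorem 3.* Let $(a,b)$ be the type of a largest block. For large $n$, its size $m=f(a,b)$ is at least $n/\log n$. Split its labels into columns of sizes
$$f(a-2,b),\qquad2f(a-1,b-1),\qquad f(a,b-2).$$
These sizes sum to $m$, and each is at least $(1/4-o(1))m$. Apply Lemmas 2 and 4 with $m$ in place of $n$ and $D=\log^4m$. We obtain a sparse $y$ with $|F(y)|\ge n\log^2n+1$, where now $w\ge n/(\log n)^{42}$.

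Split $V_2$ by height into a lower half $V_2^-$ and an upper half $V_2^+$. Relabel within the columns so that $V_2^-$ precedes $V_2^+$ and the heights decrease along each of the four parts $V_1,V_2^-,V_2^+,V_3$. By the first construction, we can choose an admissible $\xi$ that gives these parts the types
$$(a-2,b),\qquad(a-1,b-1),\qquad(a-1,b-1),\qquad(a,b-2).$$

We claim that the point sets (2) used in Lemma 3 have type $(a,b)$ when $\varepsilon$ is small. Slopes within a part tend to $-\infty$, slopes between columns stay bounded, and slopes from $V_2^-$ to $V_2^+$ tend to $+\infty$. A cup thus consists of a cup inside one part, then edges between columns, then at most one edge from $V_2^-$ to $V_2^+$. After leaving its first part, it gains at most two points if that part is $V_1$, at most one if it is $V_2^\pm$, and none if it is $V_3$. So it has at most $a$ points. A cap uses the three kinds of edges in the opposite order. Before its last part, it has at most two points if that part is $V_3$, at most one if it is $V_2^\pm$, and none if it is $V_1$. So it has at most $b$ points, which proves the claim.

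Use these point sets as the chosen block in the second construction, keeping the order types of the other blocks fixed. This gives a cube on $n$ points with flexible set $F(y)$. Every assignment of signs to at most $w$ flexible triples occurs in a realizable member with no $\ell$-gon. Since $\ell^3\le w$, every member of the cube agrees with such a member on any given $\ell$ points. Hence all members are abstract order types with no $\ell$-gon.

In particular, all realizable members satisfy the given formula. Lemma 1(c) now proves the theorem with $C=42$. ∎

## 7 Related Work

The closest earlier result we know is due to Bokowski and Sturmfels [1], who constructed infinitely many minimal unrealizable configurations of rank 3. It shows that no fixed amount of local realizability implies realizability. Theorem 1 shows that realizability of all subsets up to a linear size still leaves realizability exponentially unlikely. Mayhew, Newman, and Whittle [14] compare obstructions with representable objects by counting, for matroids of unbounded rank. The hardness results of Mnëv [15] and Shor [16] rule out efficiently constructible exact encodings unless $\mathsf{NP}=\exists\mathbb R$, even with auxiliary variables. Our bounds are unconditional and apply to approximations, but they do not allow auxiliary variables.

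Resolving many collinear triples independently is the classical way to produce $2^{\Omega(n^2)}$ abstract order types [9, 13]. Theorem 2(b) uses this construction, and only its local realizability is new. Lemma 9 is in the spirit of rank bounds for design matrices [4]; its third-moment term is what yields the exponent $3/2$. The quantity $n^{3/2}/\sqrt k$ also governs short dependencies modulo 2 among triples, up to logarithmic factors [7, 8]. Devillers, Duchon, Glisse, and Goaoc [3] study a question related to Section 4.3, namely how many coordinate bits determine the order type of random points.

In the other direction, Cardinal, Chan, Iacono, Langerman, and Ooms [2] encode an abstract order type by $O((n^2/k)\log k)$ bits together with the order types of $O(n^2/k^2)$ subsets of at most $k$ points. Combined with (1), their encoding shows that there are at most $2^{O((n^2/k)\log k)}$ abstract order types that are $k$-locally realizable.

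## 8 Conclusion and Future Work

We showed that sound clauses on the orientation variables cannot make realizable order types common until there are $2^{\Omega(n\log n)}$ of them. This gives asymptotic support to the decision in [12] to guide the search without adding unrealizability lemmas. Our constants are poor, so the results do not say whether such lemmas help on instances with 20 or 30 points.

Two questions remain open. First, Theorem 2(a) is not known to be tight. For fixed $k\ge15$, the logarithm of the number of $k$-locally realizable order types lies between $\Omega(n^{3/2})$ and $O(n^2)$, and we do not know whether it is $o(n^2)$ for some fixed $k$. Second, auxiliary variables may change the picture. Is there a polynomial-size encoding with auxiliary variables that admits every realizable order type but only $2^{O(n\log n)}$ abstract order types in total?
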